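# Sharp bounds on dispersal-driven growth for diffusively coupled positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far symmetric diffusive coupling can raise the spectral radius of discrete-time positive linear time-invariant (LTI) systems. For two irreducible nonnegative matrices with spectral radii at most $\lambda$, let $\tau=\tanh(\delta_u/4)\tanh(\delta_v/4)$, where $\delta_u$ and $\delta_v$ are the Hilbert distances between their left and between their right Perron vectors. We first prove that every diagonal coupling that preserves positivity gives a spectral radius of at most $\lambda/\sqrt{1-\tau}$, and that this bound is attained for all $\lambda$ and $\tau$. The resulting condition $\lambda^2+\tau<1$ for robust diffusive stability (RDS) can hold when no common Lyapunov function exists. We also give a condition for diagonal coupling of bounded strength, whose constant is optimal for each pair of distances, and a bound for general symmetric coupling on networks, which is optimal to leading order. Finally, we bound the net reproductive number of coupled irreducible Leslie models in which individuals move only on passing to the next age class. This bound is attained for any even number of moving classes.

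## 1. Introduction

A structured population that would die out on each of two patches may grow once individuals move between them. Guiver, Packman and Townley [1] call this *dispersal-driven growth*, and show that a common linear copositive Lyapunov function (CLCLF) rules it out. De Leenheer [2] obtained a corresponding result for continuous-time systems with an invariant cone. McGrane-Corrigan, de Andrade Moral and Mason [3] studied stability under all admissible couplings, or *robust diffusive stability* (RDS). For diagonal coupling, they proved that RDS follows from a common diagonal Lyapunov function (CDLF) or, under an irreducibility assumption, from a joint linear copositive Lyapunov function (JLCLF). For Leslie matrices, they proved that movement of a single age class cannot destabilise, and gave an example with two moving classes whose growth rate is about $1.02$.

Two of these arguments are dual to each other. The one in [1] uses a common vector $u\gg0$ with $u^TA\ll u^T$ and $u^TB\ll u^T$. Proposition 1 of [3] uses a common vector $v\gg0$ with $Av\ll v$ and $Bv\ll v$. In ecological terms, growth requires the patches to differ *both* in reproductive values and in stable stage distributions. We therefore ask: **how much growth can dispersal produce, given the size of these two differences?**

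We show that the answer is governed by a product of the two differences, and we find the best constants. Amplification of the net reproductive number by dispersal was studied for particular models in [4]. An upper bound that uses the best vital rates at each age appears in [5], and Proposition 1 of [3] is of a similar kind. We are not aware of an earlier bound on dispersal-driven growth in terms of the two pairs of Perron vectors.

Our proofs use $p$-norms with weights $u_i/v_i^{p-1}$, which are classical for a single nonnegative matrix [6, 7]. Aminzare and Sontag [8] used the fact that diffusion does not expand a diagonally weighted $p$-norm whose weights are the same at every location. Here the weights depend on the patch, so diffusion can expand the norm. The main step is to choose $p$ so that this expansion can be bounded sharply.

The paper is organised as follows. Section 2 sets out the problem, and Section 3 proves the underlying norm inequality. Section 4 contains the results for diagonal coupling. Section 5 treats general coupling on networks, and Section 6 applies this to Leslie matrices.

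## 2. Preliminaries and problem definition

Inequalities between vectors or matrices are entrywise. We write $x>0$ if $x\ge0$ and $x\neq0$, and $x\gg0$ if every entry is positive. The spectral radius is denoted by $\rho(\cdot)$, and a matrix is Schur-stable if its spectral radius is less than one. Throughout, $n\ge2$.

We use the following standard facts about a nonnegative matrix $A$ [9]:

- $\rho(A)$ has an eigenvector $x>0$, and is nondecreasing in the entries of $A$;
- an eigenvalue with an eigenvector $x\gg0$ equals $\rho(A)$;
- if $Ax\ge x$ for some $x>0$, then $\rho(A)\ge1$.

**Definition 1.** Let $A\in\mathbb R^{n\times n}_+$ and $\lambda>0$. A *$\lambda$-pair* for $A$ consists of vectors $u,v\gg0$ with $u^TA\le\lambda u^T$ and $Av\le\lambda v$.

A $\lambda$-pair exists for every $\lambda>\rho(A)$. If $A$ is irreducible, its left and right Perron vectors form a $\lambda$-pair for every $\lambda\ge\rho(A)$.

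For $x,y\gg0$, Hilbert's projective distance on an index set $\mathcal I$ is
$$\delta_{\mathcal I}(x,y)=\max_{i,j\in\mathcal I}\log\frac{x_iy_j}{x_jy_i}.$$
We take it to be zero if $\mathcal I$ is empty.

### 2.1. Problem definition

Let $A,B,D\in\mathbb R^{n\times n}_+$ with $D\le A$ and $D\le B$. As in [3], the coupled system has matrix
$$M=\begin{pmatrix}A-D&D\\ D&B-D\end{pmatrix}.\tag{1}$$
The system is RDS with respect to a set of coupling matrices if $\rho(M)<1$ for every $D$ in that set. We write $\mathcal D_{A,B}$ for the set of diagonal matrices $D=\operatorname{diag}(d_1,\dots,d_n)\ge0$ with $D\le A$ and $D\le B$.

**Definition 2.** Let $(u^A,v^A)$ and $(u^B,v^B)$ be pairs for $A$ and $B$ as in Definition 1. Let $\mathcal I$ contain the indices of the nonzero rows of $D$, and let $\mathcal J$ contain those of its nonzero columns. The *mismatch* of the pairs is
$$\tau=\tanh\frac{\delta_{\mathcal I}(u^A,u^B)}4\;\tanh\frac{\delta_{\mathcal J}(v^A,v^B)}4\in[0,1).$$
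We also set $\kappa=(1+\tau)/(1-\tau)$.

Each factor has the form of Birkhoff's contraction coefficient [10]. The choice $\mathcal I=\mathcal J=\{1,\dots,n\}$ is always allowed, and smaller sets can only improve the bounds. Our problem is to bound $\rho(M)$ in terms of $\tau$ and the growth rates of the isolated patches.

Put $s_0=\frac12\delta_{\mathcal J}(v^A,v^B)$ and $t_0=\frac12\delta_{\mathcal I}(u^A,u^B)$, so that $\tau=\tanh(s_0/2)\tanh(t_0/2)$. After multiplying $u^B$ and $v^B$ by suitable scalars, we may assume that
$$\Big|\log\frac{v^A_j}{v^B_j}\Big|\le s_0\quad(j\in\mathcal J),\qquad \Big|\log\frac{u^A_i}{u^B_i}\Big|\le t_0\quad(i\in\mathcal I).\tag{2}$$
The proofs use the distances only through (2). These inequalities persist when $s_0$ and $t_0$ are increased, and our bounds are continuous in $\tau$. We therefore assume in all proofs that $s_0,t_0>0$.

## 3. Diffusion and weighted $p$-norms

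For the rest of the paper, set
$$r=\frac{\sinh t_0}{\sinh s_0},\qquad p=1+r.$$
We will use Hölder's inequality in the form
$$\Big(\sum_m c_mz_m\Big)^p\le\Big(\sum_m c_mv_m\Big)^r\sum_m c_mv_m^{-r}z_m^p\qquad(c_m,z_m\ge0,\ v_m>0).\tag{3}$$
The first lemma explains the choice of $r$.

**Lemma 1.** *Let $s,t>0$, and let $\gamma$ lie in the closed interval with endpoints $1$ and $r$. If $(p-\gamma)s+\gamma t\le rs_0+t_0$, then $\tanh(s/2)\tanh(t/2)\le\tau$.*

*Proof.* The number $(p-\gamma)s+\gamma t$ is a convex combination of $rs+t$ and $s+rt$, so one of these is at most $rs_0+t_0$. As the conclusion is symmetric in $s$ and $t$, we may assume that $rs+t\le rs_0+t_0$.

The function $f(s)=\log\tanh(s/2)$ has derivative $1/\sinh s$ and is therefore concave. Hence
$$f(s)+f(t)\le\log\tau+\frac{s-s_0}{\sinh s_0}+\frac{t-t_0}{\sinh t_0}=\log\tau+\frac{r(s-s_0)+t-t_0}{\sinh t_0}\le\log\tau.\qquad\square$$

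For $\mu\in[0,1]$, define
$$P_\mu=\begin{pmatrix}1-\mu&\mu\\ \mu&1-\mu\end{pmatrix},\qquad G(\mu)=\mu\kappa+\sqrt{\mu^2\kappa^2+1-2\mu}.$$
Then $G(\mu)\ge1$, with equality when $\tau=0$, and
$$G(0)=1,\qquad G(\tfrac12)=\kappa,\qquad G(1)=\frac{1+\sqrt\tau}{1-\sqrt\tau}.$$
The number $G(\mu)$ is the larger root of $g^2-2\mu\kappa g-(1-2\mu)$, and this polynomial is nonpositive at $g=1$. Thus, for $g\ge1$,
$$g\le G(\mu)\iff g^2-2\mu\kappa g-(1-2\mu)\le0.\tag{4}$$

The next lemma bounds the expansion caused by exchanging a fraction $\mu$ between two patches.

**Lemma 2.** *Let $w_1,w_2>0$ satisfy $|\log(w_1/w_2)|\le rs_0+t_0$, and let $W(x)=(w_1x_1^p+w_2x_2^p)^{1/p}$. Then*
$$W(P_\mu x)\le G(\mu)W(x)\qquad\text{for all }x\in\mathbb R^2_+,\ \mu\in[0,1].$$

*Proof.* By continuity we may assume that $x\gg0$. Let $g=W(P_\mu x)/W(x)$. There is nothing to prove unless $g>1$.

The vector $x'=P_\mu x/g\gg0$ satisfies $W(x')=W(x)$ and has a smaller coordinate sum than $x$. So one coordinate strictly decreases and the other strictly increases. After relabelling, $x_1>x_1'$ and $x_2<x_2'$. Put
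$$m_i=\tfrac12(x_i+x_i'),\qquad h_i=\tfrac12|x_i-x_i'|\in(0,m_i),\qquad\nu=1-2\mu.$$
Since $P_\mu$ preserves $x_1+x_2$ and multiplies $x_1-x_2$ by $\nu$,
$$\begin{aligned}2(m_1+m_2)&=(x_1+x_2)(1+1/g),&\quad 2(m_1-m_2)&=(x_1-x_2)(1+\nu/g),\\ 2(h_1-h_2)&=(x_1+x_2)(1-1/g),& 2(h_1+h_2)&=(x_1-x_2)(1-\nu/g).\end{aligned}$$
As $|\nu|<g$, the last identity gives $x_1>x_2$. It follows that $s=\log(m_1/m_2)$ and $t=\log(h_1/h_2)$ are positive, and that
$$\tanh\frac s2\,\tanh\frac t2=\frac{(g+\nu)(g-1)}{(g+1)(g-\nu)}=\frac{g^2-\nu-2\mu g}{g^2-\nu+2\mu g}.\tag{5}$$

We next show that Lemma 1 applies to $s$ and $t$. Let $\varphi(\varepsilon)=(1+\varepsilon)^p-(1-\varepsilon)^p$. The equation $W(x)=W(x')$ reads
$$w_1m_1^p\,\varphi(h_1/m_1)=w_2m_2^p\,\varphi(h_2/m_2).$$
Take logarithms, and apply the mean value theorem to $\log\varphi$ as a function of $\log\varepsilon$. This gives
$$\log(w_2/w_1)=ps+\gamma(t-s),\qquad \gamma=\frac{\varepsilon\varphi'(\varepsilon)}{\varphi(\varepsilon)}\ \text{ for some }\varepsilon\in(0,1).\tag{6}$$

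On $(0,1)$, the function $\psi(\varepsilon)=(1+\varepsilon)^{p-2}-(1-\varepsilon)^{p-2}$ has the sign of $p-2$. Direct calculation gives
$$(\varepsilon\varphi'-\varphi)'=p(p-1)\varepsilon\psi,\qquad p\varphi-2\varepsilon\varphi'=p(1-\varepsilon^2)\psi.$$
Since $\varphi(0)=0$, both $\gamma-1$ and $p/2-\gamma$ have the sign of $p-2$. Thus $\gamma$ lies between $1$ and $p/2=(1+r)/2$, and hence between $1$ and $r$.

By (6) and Lemma 1, the quantity in (5) is at most $\tau$. Rearranging gives $g^2-\nu\le2\mu\kappa g$, so $g\le G(\mu)$ by (4). $\square$

## 4. Diagonal coupling and RDS

In this section the coupling matrices belong to $\mathcal D_{A,B}$. We begin with the main result.

**Theorem 3.** *Let $A,B\in\mathbb R^{n\times n}_+$ and $D\in\mathcal D_{A,B}$. If $A$ and $B$ have $\lambda$-pairs with mismatch $\tau$, then*
$$\rho(M)^2\;\le\;\lambda^2+\frac{4\tau}{1-\tau}\max_i d_i(\lambda-d_i)\;\le\;\frac{\lambda^2}{1-\tau}.\tag{7}$$
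*In particular, if $\tau$ is computed with $\mathcal I=\mathcal J=\{i:a_{ii}b_{ii}>0\}$ and*
$$\lambda^2+\tau<1,\tag{8}$$
*then the coupled system is RDS with respect to $\mathcal D_{A,B}$.*

*Proof.* The second inequality in (7) follows from $d_i(\lambda-d_i)\le\lambda^2/4$. For the first, note that $d_i\le a_{ii}\le\lambda$. By increasing $\lambda$ slightly and passing to the limit, we may assume that $q_i=\lambda-d_i>0$ for all $i$. We may also assume that $\Lambda=\rho(M)>\lambda$.

Let $(x^A,x^B)>0$ be an eigenvector of $M$ for $\Lambda$. Define
$$z^A_i=\frac{((A-D)x^A)_i}{q_i},\qquad w_i^A=u_i^A(v_i^A)^{-r},$$
and define $z_i^B$ and $w_i^B$ in the same way. Since $((A-D)v^A)_i\le q_iv_i^A$, inequality (3) gives
$$q_i(v_i^A)^{-r}(z_i^A)^p\le\sum_j(A-D)_{ij}(v_j^A)^{-r}(x_j^A)^p.$$
Multiply by $u_i^A$, sum over $i$, and use $\sum_iu_i^A(A-D)_{ij}\le q_ju_j^A$. We obtain
$$\sum_iq_iw_i^A(z_i^A)^p\le\sum_iq_iw_i^A(x_i^A)^p.$$
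The same inequality holds for $B$.

Write $x_i=(x_i^A,x_i^B)^T$ and $z_i=(z_i^A,z_i^B)^T$, and let $W_i$ be the weighted $p$-norm with weights $w_i^A,w_i^B$. Adding the two inequalities gives $\sum_iq_iW_i(z_i)^p\le\sum_iq_iW_i(x_i)^p$. We can therefore fix an index $i$ with
$$x_i\ne0,\qquad W_i(z_i)\le W_i(x_i).$$

The eigenvalue equation for this class is $(\Lambda I-d_iP_1)x_i=q_iz_i$, so $z_i\neq0$. Multiplying it by $\Lambda I+d_iP_1$ yields
$$P_\mu z_i=gx_i,\qquad\mu=\frac{d_i}{\Lambda+d_i},\qquad g=\frac{\Lambda-d_i}{q_i}>1.$$
Hence $W_i(P_\mu z_i)\ge gW_i(z_i)$. This is impossible if $\mu=0$, so $d_i>0$ and $i\in\mathcal I\cap\mathcal J$.

By (2), $|\log(w_i^A/w_i^B)|\le rs_0+t_0$. Lemma 2 now gives $g\le G(\mu)$. Substituting $g$ and $\mu$ into (4) and multiplying by $q_i^2(\Lambda+d_i)/(\Lambda-d_i)$, we find that
$$\Lambda^2\le d_i^2+2\kappa d_iq_i+q_i^2=\lambda^2+2(\kappa-1)d_iq_i.$$
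As $2(\kappa-1)=4\tau/(1-\tau)$, this proves (7). $\square$

A CLCLF gives pairs with $\lambda<1$ and $\tau=0$, so (8) contains the CLCLF condition. The next example shows that (7) is sharp, and that (8) applies to systems which no common Lyapunov function can handle.

**Example 1.** Let $K\ge1$, $0<d<\lambda$ and $q=\lambda-d$. Take
$$A=\begin{pmatrix}d&qK\\ q/K&d\end{pmatrix},\qquad B=A^T,\qquad D=dI.$$
Both matrices have spectral radius $\lambda$, with Perron vectors $v^A=u^B=(K,1)^T$ and $u^A=v^B=(1,K)^T$. Thus
$$\tau=\Big(\frac{K-1}{K+1}\Big)^2,\qquad\kappa=\frac{K+K^{-1}}2,$$
and every $\tau\in[0,1)$ occurs.

On vectors of the form $(X,Y,Y,X)^T$, the matrix $M$ acts by $(X,Y)\mapsto\big((qK+d)Y,\,(q/K+d)X\big)$. Therefore
$$\rho(M)^2=(qK+d)(q/K+d)=\lambda^2+2(\kappa-1)dq.$$
So the first inequality in (7) is an equality, and for $d=\lambda/2$ both are. In particular, whenever $\lambda^2+\tau\ge1$, some pair of matrices with these values of $\lambda$ and $\tau$ fails to be RDS.

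Now take $K=4$ and $d=q=3/8$. Then $\lambda=3/4$ and $\tau=9/25$, so $\rho(M)\le15/16$ for every $D\in\mathcal D_{A,B}$. However, $\rho(\frac12(A+B))=75/64>1$. The CLCLF, JLCLF and diagonal Lyapunov conditions of [1, 3] each imply that $\frac12(A+B)$ is Schur-stable, so none of them holds. Indeed $\rho(AB)=\|A\|_2^2>1$, so the associated switched system is unstable.

Our second result allows the patches to have different growth rates and takes account of a bound on the coupling strength.

**Theorem 4.** *Let $A,B\in\mathbb R^{n\times n}_+$, and let $D\in\mathcal D_{A,B}$ satisfy $D\le dI$, where $d>0$. Suppose that an $\alpha$-pair for $A$ and a $\beta$-pair for $B$ have mismatch $\tau$. If $\rho(M)>\max\{\alpha,\beta\}$, then*
$$\Big(1+\frac{\rho(M)-\alpha}{d}\Big)\Big(1+\frac{\rho(M)-\beta}{d}\Big)\le\kappa^2.$$
*Consequently, $M$ is Schur-stable if $\alpha,\beta<1$ and*
$$\Big(1+\frac{1-\alpha}{d}\Big)\Big(1+\frac{1-\beta}{d}\Big)>\kappa^2.\tag{9}$$

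*Proof.* Let $\Lambda=\rho(M)$, with eigenvector $(x^A,x^B)>0$. Put $Q_A=\Lambda-\alpha+d$, $Q_B=\Lambda-\beta+d$ and $\theta=\sqrt{Q_A/Q_B}$. Define
$$y_i^A=u_i^A(x_i^A/v_i^A)^r,\qquad y_i^B=\theta^{1-r}u_i^B(x_i^B/v_i^B)^r.$$
With $\zeta_i=x_i^A/v_i^A$, Young's inequality gives
$$(y^A)^TAx^A=\sum_{i,j}u_i^Aa_{ij}v_j^A\,\zeta_i^r\zeta_j\le\sum_{i,j}u_i^Aa_{ij}v_j^A\,\frac{r\zeta_i^p+\zeta_j^p}{p}\le\alpha\,(y^A)^Tx^A.$$
Likewise $(y^B)^TBx^B\le\beta\,(y^B)^Tx^B$. Pairing the eigenvalue equation with $(y^A,y^B)$, we obtain
$$\sum_i\Big[(\Lambda-\alpha)y_i^Ax_i^A+(\Lambda-\beta)y_i^Bx_i^B+d_i(y_i^A-y_i^B)(x_i^A-x_i^B)\Big]\le0.$$

Fix an index $i$ with $(x_i^A,x_i^B)\ne0$ whose summand is nonpositive. The first two terms of this summand have a positive sum, so $d_i>0$ and $(y_i^A-y_i^B)(x_i^A-x_i^B)<0$. The latter inequality forces both $x_i^A$ and $x_i^B$ to be positive. It also allows us to replace $d_i$ by $d$, which gives
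$$Q_Ay_i^Ax_i^A+Q_By_i^Bx_i^B\le d\,(y_i^Ax_i^B+y_i^Bx_i^A).$$

Define $s$ and $t$ by $e^s=\theta x_i^A/x_i^B$ and $e^{-t}=\theta y_i^A/y_i^B$. The last inequality becomes
$$\frac{\sqrt{Q_AQ_B}}{d}\le\frac{\cosh\frac{s+t}2}{\cosh\frac{s-t}2}=\frac{1+\tanh\frac s2\tanh\frac t2}{1-\tanh\frac s2\tanh\frac t2}.$$
From the definitions, $e^{rs+t}=(u_i^B/u_i^A)(v_i^A/v_i^B)^r$, so $|rs+t|\le rs_0+t_0$ by (2). If $st>0$, then Lemma 1 applied to $|s|,|t|$ with $\gamma=1$ gives $\tanh\frac s2\tanh\frac t2\le\tau$. If $st\le0$, this inequality is trivial. Hence $\sqrt{Q_AQ_B}\le\kappa d$. $\square$

In Example 1 the two Hilbert distances are equal. We now show that the constant in (9) is optimal for *each* pair of distances. Thus $\tau$ is the correct way to combine them.

**Proposition 1.** *Let $K,L>1$, and let $\kappa=(KL+1)/(K+L)$ be the constant corresponding to the distances $2\log K$ and $2\log L$. Suppose that $X,Y>0$ and $(1+X)(1+Y)<\kappa^2$. Then, for all sufficiently small $d>0$, there are entrywise positive $2\times2$ matrices $A,B$ such that:*

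1. *$\rho(A)=1-dX$ and $\rho(B)=1-dY$;*
2. *their right Perron vectors are at distance $2\log K$, and their left Perron vectors are at distance $2\log L$;*
3. *$D=dI$ belongs to $\mathcal D_{A,B}$, and $M$ is not Schur-stable.*

*Proof.* Take $v^A=(K,1)^T$, $v^B=(1,K)^T$, $u^A=(1,L)^T$ and $u^B=(L,1)^T$. The matrices
$$A_0=\frac{v^A(u^A)^T}{K+L},\qquad B_0=\frac{v^B(u^B)^T}{K+L}$$
are rank-one projections with $\rho(A_0B_0)=\kappa^2$. Set $A=(1-dX)A_0$ and $B=(1-dY)B_0$. For small $d$, statements 1 and 2 hold and $dI\in\mathcal D_{A,B}$.

As $d\to0$, the nonnegative matrix
$$H_A=d\big((1+d)I-A\big)^{-1}=\frac{A_0}{1+X}+\frac d{1+d}(I-A_0)$$
tends to $A_0/(1+X)$. The corresponding matrix $H_B$ tends to $B_0/(1+Y)$. So, for small $d$, there are $\xi>0$ and $\sigma>1$ with $H_AH_B\xi=\sigma\xi$. With $\eta=H_B\xi$, we have
$$M\begin{pmatrix}\sigma\xi\\ \eta\end{pmatrix}=\begin{pmatrix}\sigma\xi\\ \eta+d(\sigma-1)\xi\end{pmatrix}\ge\begin{pmatrix}\sigma\xi\\ \eta\end{pmatrix}.$$
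Hence $\rho(M)\ge1$. $\square$

## 5. General coupling and networks

In this section, individuals may change class as they move, and there may be any number $N$ of patches. Patch $k$ has matrix $A_k=(a_{ij}^k)\ge0$. The coupling matrices $D_{kl}=D_{lk}=(d_{ij}^{kl})$ are nonnegative, with $D_{kk}=0$. We now write $M$ for the matrix of the system
$$x^k(t+1)=A_kx^k(t)+\sum_lD_{kl}\big(x^l(t)-x^k(t)\big),\qquad1\le k\le N.\tag{10}$$

We assume that at most a fraction $\mu_{ij}\in[0,1]$ of the flow from class $j$ to class $i$ leaves any patch:
$$\sum_ld_{ij}^{kl}\le\mu_{ij}a_{ij}^k.\tag{11}$$
We also assume that each $A_k$ has a $\lambda$-pair $(u^k,v^k)$, and that
$$\Big|\log\frac{v_j^k}{v_j^l}\Big|\le s_0,\qquad\Big|\log\frac{u_i^k}{u_i^l}\Big|\le t_0\qquad\text{whenever }d_{ij}^{kl}>0.\tag{12}$$
The function $G$ is defined using $\tau=\tanh(s_0/2)\tanh(t_0/2)$.

For $N=2$, we can take $\tau$ to be the mismatch of Definition 2. For larger $N$, the vectors must be scaled simultaneously. If each is scaled to have coordinate sum one, then (12) holds with $s_0$ and $t_0$ equal to the largest Hilbert distances, on all coordinates, between the corresponding vectors of adjacent patches.

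Let $\widetilde M$ be obtained from $M$ by dividing every entry that maps class $j$ to class $i$, within or between patches, by $G(\mu_{ij})$.

**Theorem 5.** *Under (11) and (12), $\rho(\widetilde M)\le\lambda$. In particular, if $\mu_{ij}=\mu$ for all $i,j$, then*
$$\rho(M)\le\lambda\,G(\mu).\tag{13}$$
*If moreover $\lambda G(\mu)<1$, then (10) is exponentially stable even when the coupling matrices vary in time subject to (11) and (12).*

*Proof.* For $x\ge0$, define the weighted $p$-norm $V$ by $V(x)^p=\sum_{k,i}u_i^k(v_i^k)^{-r}(x_i^k)^p$. It does not depend on the coupling matrices, so all of the claims follow once we show that $V(\widetilde Mx)\le\lambda V(x)$.

For $k\ne l$, put $c_{ij}^{kl}=d_{ij}^{kl}/\mu_{ij}$, read as zero if $\mu_{ij}=0$. Put $c_{ij}^{kk}=a_{ij}^k-\sum_{l\ne k}c_{ij}^{kl}$, which is nonnegative by (11). Then
$$(\widetilde Mx)_i^k=\sum_{j,l}c_{ij}^{kl}z_{ij}^{kl},\qquad z_{ij}^{kl}=\frac{(1-\mu_{ij})x_j^k+\mu_{ij}x_j^l}{G(\mu_{ij})}.$$
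Since $\sum_{j,l}c_{ij}^{kl}v_j^k\le\lambda v_i^k$, inequality (3) gives
$$V(\widetilde Mx)^p\le\lambda^r\sum_{i,j,k,l}c_{ij}^{kl}\,\omega_{ij}^k\,(z_{ij}^{kl})^p,\qquad\omega_{ij}^k=u_i^k(v_j^k)^{-r}.$$

For $k=l$ we have $z_{ij}^{kk}\le x_j^k$. For $k\ne l$, the terms indexed by $(k,l)$ and $(l,k)$ have the same coefficient $c_{ij}^{kl}$. When this coefficient is positive, (12) and Lemma 2 give
$$\omega_{ij}^k(z_{ij}^{kl})^p+\omega_{ij}^l(z_{ij}^{lk})^p\le\omega_{ij}^k(x_j^k)^p+\omega_{ij}^l(x_j^l)^p.$$
Therefore
$$V(\widetilde Mx)^p\le\lambda^r\sum_{k,j}\Big(\sum_iu_i^ka_{ij}^k\Big)(v_j^k)^{-r}(x_j^k)^p\le\lambda^pV(x)^p.\qquad\square$$

With $N=2$ and $\mu=1$, every coupling in (1) is covered. The case $\tau=0$ then contains three known sufficient conditions for RDS: a common left vector [1], a common right vector [3], and a coupling matrix with only one nonzero row [3]. In the last case, $\mathcal I$ can be taken to be a singleton, so the mismatch vanishes however different the patches are.

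As $\tau\to0$,
$$G(\mu)=1+\frac{2\mu}{1-\mu}\,\tau+O(\tau^2)\quad(\mu<1),\qquad G(1)=1+2\sqrt\tau+O(\tau).$$
So for fixed $\mu<1$, the gain from dispersal is at most of second order in the differences between the Perron vectors. The next example shows that both leading terms are optimal. In particular, a first-order gain does occur when $\mu=1$.

**Example 2.** Let $\varepsilon>0$, $c=e^{-\varepsilon}$ and $0<\mu\le1$. Take
$$A=\begin{pmatrix}1-c^2&c\\ c&0\end{pmatrix},\qquad B=\begin{pmatrix}0&c\\ c&1-c^2\end{pmatrix},\qquad D=\mu c\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Here $\lambda=1$, $u^A=v^A=(1,c)^T$, $u^B=v^B=(c,1)^T$ and $\tau=\tanh^2(\varepsilon/2)$. Restricting $M$ to vectors of the form $(X,Y,Y,X)^T$ gives
$$\rho(M)=e^{-\varepsilon}\Big(\mu+\sinh\varepsilon+\sqrt{\sinh^2\varepsilon+(1-\mu)^2}\Big).$$
This equals $1+\frac{\mu\varepsilon^2}{2(1-\mu)}+O(\varepsilon^3)$ if $\mu<1$, and $1+\varepsilon+O(\varepsilon^2)$ if $\mu=1$. In both cases, $(\rho(M)-1)/(G(\mu)-1)\to1$ as $\varepsilon\to0$.

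## 6. Leslie matrices and RDS

We now suppose that each $A_k$ in (10) is an irreducible extended Leslie matrix with $a_{nn}^k<1$. Its nonzero entries thus lie in the first row, on the subdiagonal, and possibly in position $(n,n)$. Theorem 5 already covers all of the Leslie couplings considered in [3]. For couplings supported on the subdiagonal, we can also bound the growth per generation sharply.

Assume, then, that each $D_{kl}$ is supported on the subdiagonal, and that at most a fraction $\mu_j\in[0,1]$ of the survivors from class $j$ leave any patch:
$$\sum_ld_{j+1,j}^{kl}\le\mu_j\,a_{j+1,j}^k,\qquad1\le j\le n-1.\tag{14}$$

If $F,T\ge0$ and $\rho(T)<1$, the *net reproductive number* of $F+T$ is $R_0=\rho(F(I-T)^{-1})$. The numbers $R_0-1$ and $\rho(F+T)-1$ have the same sign [11].

Write $A_k=F_k+T_k$, where $F_k$ consists of the first row of $A_k$. Decompose $M=F+T$ in the same way, with $F=\operatorname{diag}(F_1,\dots,F_N)$. Note that $\rho(T)=\max_ka_{nn}^k<1$.

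The irreducible matrix $\widehat A_k=T_k+F_k/R_0(A_k)$ has spectral radius one. Its Perron vectors $u^k,v^k$ can be read from the life table of patch $k$. Up to scale, $v_j^k$ is the expected time that a newborn spends in class $j$, and $u_i^k$ is the expected number of future offspring of an individual in class $i$.

**Theorem 6.** *In this setting, suppose that (14) holds and that the Perron vectors of the matrices $\widehat A_k$ satisfy (12). Then*
$$R_0(M)\le\Big(\max_kR_0(A_k)\Big)\prod_{j=1}^{n-1}G(\mu_j).\tag{15}$$
*In particular, the system is RDS with respect to all such couplings if the right-hand side is less than one.*

*Proof.* Apply Theorem 5 to the matrices $\widehat A_k$, with $\lambda=1$, $\mu_{j+1,j}=\mu_j$ and all other $\mu_{ij}=0$. The resulting matrix $\widetilde M$ has spectral radius at most one.

Put $\gamma_j=\prod_{m<j}G(\mu_m)$ and $R=\max_kR_0(A_k)$. Let $\Gamma$ be the diagonal matrix that multiplies class $j$ on every patch by $\gamma_j$. Then $\Gamma\widetilde M\Gamma^{-1}=T+F'$, where $F'$ is obtained from $F$ by replacing $a_{1j}^k$ with $a_{1j}^k/(\gamma_jR_0(A_k))$.

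Since $F'\ge F/(\gamma_nR)$, it follows that $\rho\big(T+F/(\gamma_nR)\big)\le1$. The net reproductive number of this last matrix is $R_0(M)/(\gamma_nR)$, which is therefore at most one. $\square$

For instance, if $m$ age classes move and at most half of the survivors in each leave their patch, then $R_0(M)\le\kappa^m\max_kR_0(A_k)$. The next example attains (15) for every even $m$, every common fraction $\mu$, and every $\tau$.

**Example 3.** Let $m\ge2$ be even, $n=2m$, $K\ge1$, $R>0$ and $\mu\in[0,1]$. Define $A$, $B$ and $D$ by the following rules, all other entries being zero:

- for odd $j$, set $a_{j+1,j}=b_{j+1,j}=1$ and $d_{j+1,j}=\mu$;
- for $j\equiv2\pmod4$, set $(a_{j+1,j},b_{j+1,j})=(1,K^{-2})$;
- for $j\equiv0\pmod4$ with $j<n$, set $(a_{j+1,j},b_{j+1,j})=(K^{-2},1)$;
- set $(a_{1n},b_{1n})=(RK^{m-2},RK^m)$.

Then $R_0(A)=R_0(B)=R$. With $v_1^A=v_1^B$, the ratios $v_j^A/v_j^B$ take the values $1$ and $K^2$. On each patch, $u_jv_j$ is independent of $j$. So $s_0=t_0=\log K$ and $\kappa=(K+K^{-1})/2$.

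Let $S=\operatorname{diag}(K,K^{-1})$. The newborns of one generation are mapped to those of the next by $R\,(S^{-1}P_\mu SP_\mu)^{m/2}$. The matrix $S^{-1}P_\mu SP_\mu$ has determinant $(1-2\mu)^2$ and trace
$$2(1-\mu)^2+\mu^2(K^2+K^{-2})=4\mu^2\kappa^2+2(1-2\mu).$$
Its eigenvalues are therefore the squares of the roots of the polynomial in (4). Hence
$$R_0(M)=R\,G(\mu)^m,$$
which is equality in (15).

By comparison, taking the better vital rate at each age gives the bound $RK^m$, however small $\mu$ is. Also, for $m=2$ and any fixed $\mu>0$, the ratio $R_0(M)/R$ is unbounded as $K\to\infty$. So the one-class theorem of [3] has no extension to two classes, even up to a constant factor, unless the mismatch is taken into account.

## 7. Concluding remarks

We have shown that dispersal-driven growth is controlled by a product of two differences between patches, one in their left vectors and one in their right vectors. Theorem 3 gives the largest growth rate that diagonal coupling of two patches can produce for given $\lambda$ and $\tau$. Theorem 4 and Proposition 1 give the optimal constant in a stability condition for coupling of bounded strength. Theorems 5 and 6 extend the analysis to networks and Leslie models, and quantify what happens when more than one age class moves.

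The sharpness statements concern the worst case among systems with the given data. For an individual pair of matrices, our conditions are only sufficient, and we do not claim that they contain the CDLF or JLCLF conditions of [3]. Three questions remain open here: the best form of (7) when two unequal distances are prescribed separately, the best form of (13) beyond leading order, and the best form of (15) for an odd number $m\ge3$ of moving classes.
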